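\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\SCCs}{\mathit{SCCs}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GF}{\mathcal{GF}}
\newcommand{\BF}{\mathcal{BF}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{SCC-Recursiveness with Collective Attacks:\\ A Repaired Scheme and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
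Dvo\v{r}\'ak, K\"onig, Ulbricht and Woltran (2022) state that stable, admissible, complete, grounded and preferred semantics are SCC-recursive on finite argumentation frameworks with collective attacks (SETAFs). We give a short, self-contained proof in which all five semantics follow from one lemma on two set operators. For stable semantics we prove the statement as printed. For the other four, the printed recursion forgets which attacks are mitigated, and a six-argument example shows that the statement is false if read literally. We prove it for the recursion in which mitigation is inherited and, as the original text intends, is determined by earlier components only. The original one-step decomposition results, with this reading of mitigation, are special cases.
\end{abstract}

\section{Introduction}

A semantics for the argumentation frameworks (AFs) of \citet{Dung95} is SCC-recursive if its extensions can be assembled along the strongly connected components (SCCs) of the attack graph \citep{BaroniGG05}. \citet{DKUW22} carried this principle over to SETAFs \citep{NielsenP06}, where a set of arguments may attack jointly. Such an attack can start partly inside and partly outside a component. If the outside part is undecided, the attack is \emph{mitigated}: it must still be answered, but it defeats nothing. Their main theorem states that the five classical semantics are SCC-recursive. From it they derive directionality results and a parameterized algorithm.

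The original proof is modeled on that of \citet{BaroniGG05}. It has a separate argument for stable semantics, one lemma for each direction of the transfer of acceptability, a descent through the components for conflict-freeness, and a further case analysis for preferred semantics. It also uses the fundamental lemma. Each of these parts traces attacks between the whole framework and a component.

We make this comparison once, for the two operators that define the semantics. The idea of splitting an operator along a stratification is due to \citet{VennekensGD06}. What has to be shown here is that the local frameworks realize the components of the two operators, under hypotheses that an induction can supply, and that maximal admissible sets decompose too. Two further devices are taken from the original proof: comparing extensions at an earliest component where they differ, and enlarging an admissible set within one component. No result from the literature is assumed.

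An extended treatment of SETAF principles is given by \citet{DKUW24}. Related decompositions are known for abstract dialectical frameworks \citep{GagglRS21} and in the form of splitting theorems \citep{BuraglioDKW24,BuraglioDW26,BertholdBBR26}. The SETAF splitting theorem cuts a framework in two and encodes undecided attacks by additional self-attacks, so its local frameworks differ from the ones considered here.

The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:background} describes the semantics by two operators.
\item Section~\ref{sec:scc} states the recursion with inherited mitigation and proves that all five semantics satisfy it on finite SETAFs (Theorem~\ref{thm:main}).
\item Section~\ref{sec:original}, which the proof does not use, shows that both of our departures from the printed definitions correct actual failures. It also recovers the one-step results that are true as printed.
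\end{itemize}
By ``the original'' we always mean the arXiv version of \citet{DKUW22}, whose numbering we follow. We have not checked whether the journal version words the definitions differently.

\section{Background}\label{sec:background}

A SETAF $SF=(A,R)$ consists of a finite set $A$ of arguments and a set $R$ of attacks $(T,h)$, each with a non-empty \emph{tail} $T\subseteq A$ and a \emph{head} $h\in A$. We abbreviate $(\{t\},h)$ by $(t,h)$. The set $\SCCs(SF)$ consists of the strongly connected components of the graph on $A$ with an edge from $t$ to $h$ whenever $(T,h)\in R$ and $t\in T$.

\begin{example}\label{ex:running}
Our running example has the attacks
\[
(u,u),\quad (v,d),\quad (\{u,a\},b),\quad (b,c),\quad (c,d),\quad (d,a).
\]
Its SCCs are $\{u\}$, $\{v\}$ and $\{a,b,c,d\}$.
\begin{center}
\begin{tikzpicture}[>=stealth,
  arg/.style={draw,circle,fill=gray!15,inner sep=1pt,minimum size=.5cm}]
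\node[arg] (u) at (0,1) {$u$};
\node[arg] (a) at (0,0) {$a$};
\node[arg] (b) at (2,0) {$b$};
\node[arg] (c) at (2,-1.2) {$c$};
\node[arg] (d) at (0,-1.2) {$d$};
\node[arg] (v) at (-1.6,-1.2) {$v$};
\path[thick,->] (u) edge[loop left] (u)
  (v) edge (d) (b) edge (c) (c) edge (d) (d) edge (a);
\path[very thick,->,cyan] (a) edge (b) (u) edge[out=-30,in=180] (b);
\end{tikzpicture}
\end{center}
\end{example}

The recursion works on \emph{triples} $\F=(SF,C,M)$, where $C\subseteq A$ is a set of candidate arguments and $M\subseteq R$ is a set of mitigated attacks. We identify $SF$ with $(SF,A,\emptyset)$. For $E\subseteq A$ let
\begin{align*}
E^\times&=\{h\mid T\subseteq E\text{ for some }(T,h)\in R\setminus M\},\\
N(E)&=A\setminus E^\times,\\
\Gamma(E)&=\{h\in C\mid T\cap E^\times\neq\emptyset\text{ for all }(T,h)\in R\}.
\end{align*}
We say that $E$ \emph{defeats} the members of $E^\times$. The characteristic function $\Gamma$ preserves inclusions, and $N$ reverses them. A tail that meets $E^\times$ is not contained in $N(E)$, so for all $E,H\subseteq A$,
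\begin{equation}\label{eq:basic}
H\subseteq N(E)\quad\Longrightarrow\quad \Gamma(E)\subseteq N(H).
\end{equation}

\begin{definition}[Semantics]\label{def:sem}
For a triple $\F$ and $E\subseteq A$,
\begin{itemize}
\item $E\in\stb(\F)$ if $E=N(E)$,
\item $E\in\adm(\F)$ if $E\subseteq N(E)$ and $E\subseteq\Gamma(E)$,
\item $E\in\com(\F)$ if $E\subseteq N(E)$ and $E=\Gamma(E)$,
\item $E\in\pref(\F)$ if $E$ is $\subseteq$-maximal in $\adm(\F)$,
\item $E\in\grd(\F)$ if $E$ is the least fixed point of $\Gamma$.
\end{itemize}
\end{definition}

Descriptions of this kind go back to \citet{Dung95}. For $C=A$ and $M=\emptyset$ they give the usual SETAF semantics. In general, the last four are those of Definition~6.14 of the original. That definition requires conflict-freeness with respect to all of $R$ in place of $E\subseteq N(E)$. The two conditions are equivalent when $E\subseteq\Gamma(E)$, because the tail of any attack inside $E$ then meets $E^\times$.

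\begin{lemma}\label{lem:grd}
In every triple, the grounded extension is the least complete extension.
\end{lemma}
\begin{proof}
If $E\subseteq N(E)$, then \eqref{eq:basic} gives $\Gamma(E)\subseteq N(E)$, and a second application gives $\Gamma(E)\subseteq N(\Gamma(E))$. The least fixed point $G$ is reached by iterating $\Gamma$ from $\emptyset$, so $G\subseteq N(G)$ and $G$ is complete. Every complete extension is a fixed point and hence contains $G$.
\end{proof}

\section{SCC-Recursiveness}\label{sec:scc}

Once $E$ is fixed outside a component, the following triple remains to be evaluated.

\begin{definition}[Local Triple]\label{def:local}
Let $\F=((A,R),C,M)$ be a triple, $S$ one of its SCCs, and $E\subseteq A$. Put $O=(E\setminus S)^\times$. The \emph{local triple} $\F[S,E]=((A',R'),C',M')$ is given by
\begin{align*}
A'&=S\setminus O,\\
R'&=\{(T\cap S,h)\mid (T,h)\in R,\ h\in A',\ T\cap O=\emptyset,\ T\cap S\neq\emptyset\},\\
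C'&=\{h\in C\cap A'\mid T\cap E^\times\neq\emptyset\text{ for all }(T,h)\in R\text{ with }T\cap S=\emptyset\},\\
M'&=R'\setminus\{(T\cap S,h)\mid (T,h)\in R\setminus M,\ T\setminus S\subseteq E\}.
\end{align*}
Its operators are denoted by $N'$ and $\Gamma'$.
\end{definition}

For $M=\emptyset$ this spells out the original constructions. In their notation, $(A',R')$ is the restriction $SF{\Downarrow}^{(E\setminus S)^+}_{\mathit{UP}_{SF}(S,E)}$, the set $C'$ is $U_{SF}(S,E)\cap C$, and $M'$ is $M_{SF}(S,E)$, read as explained in Section~\ref{sec:mitigated}. For $M\neq\emptyset$ the definition makes mitigation persist: only attacks outside $M$ can defeat an argument or yield an unmitigated local attack.

\begin{example}\label{ex:local}
In Example~\ref{ex:running}, the only complete extension is $E=\{v,a\}$. For $S=\{a,b,c,d\}$ we get $O=\{d\}$, $A'=C'=\{a,b,c\}$, $R'=\{(a,b),(b,c)\}$ and $M'=\{(a,b)\}$. This triple has three SCCs, so the recursion continues with a mitigated attack present.
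\end{example}

\begin{definition}[SCC-recursiveness]\label{def:rec}
A \emph{base function} $\BF$ assigns a set of subsets of $A$ to each triple with exactly one SCC. It determines $\GF(\F)\subseteq 2^A$ for all triples $\F=(SF,C,M)$:
\begin{itemize}
\item if $|\SCCs(SF)|=1$, then $\GF(\F)=\BF(\F)$;
\item otherwise, $E\in\GF(\F)$ iff $E\cap S\in\GF(\F[S,E])$ for all $S\in\SCCs(SF)$.
\end{itemize}
A semantics $\sigma$ is \emph{SCC-recursive} if some base function gives $\sigma(SF)=\GF(SF,A,\emptyset)$ for all SETAFs $SF=(A,R)$. The \emph{parameter-free scheme} is the same recursion on plain SETAFs, with $(A',R')$ in place of $\F[S,E]$.
\end{definition}

The parameter-free scheme is Definition~6.7 of the original, where it is used for stable semantics.

We say that $\sigma$ \emph{decomposes} if for every triple $\F=(SF,C,M)$ and every $E\subseteq A$,
\begin{equation}\label{eq:dec}
E\in\sigma(\F)\iff E\cap S\in\sigma(\F[S,E])\ \text{ for all }S\in\SCCs(SF).
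\end{equation}
Our task is to prove that the five semantics decompose.

\subsection{The Local Operators}

Order the SCCs linearly so that all edges between distinct SCCs lead forward, and let $V_S$ be the union of the SCCs before $S$. An attack with head in $V_S$ has its tail in $V_S$, and the same holds for $V_S\cup S$. This has two consequences.

\begin{observation}\label{obs:past}
(a) The set $O$ agrees with $(E\cap V_S)^\times$ on $V_S\cup S$, and with $E^\times$ on $V_S$.
(b) The sets $N(E)\cap V_S$ and $\Gamma(E)\cap V_S$ and the triple $\F[S,E]$ depend on $E$ only through $E\cap V_S$.
\end{observation}

For the last claim, note that Definition~\ref{def:local} consults $O$ only on $V_S\cup S$, and otherwise consults $E$ and $E^\times$ only on $V_S$. We now come to the main lemma.

\begin{lemma}\label{lem:main}
Let $X=E\cap S$. If $E\cap V_S\subseteq N(E)$ and $X\subseteq A'$, then
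\[
N(E)\cap S=N'(X)\qquad\text{and}\qquad \Gamma(E)\cap S=\Gamma'(X).
\]
\end{lemma}
\begin{proof}
By Observation~\ref{obs:past}(a), $A'=N(E\cap V_S)\cap S$. The set $N(E\cap V_S)$ contains $N(E)$, and by \eqref{eq:basic} it contains $\Gamma(E)$. So all four sets lie in $A'$. Fix $h\in A'$.

Suppose $E$ defeats $h$ through $(T,h)\in R\setminus M$. Then $T\subseteq(E\cap V_S)\cup X$, so $T$ misses $O$ by the two hypotheses and $O\subseteq E^\times$. Also $T$ meets $S$, since $h\notin O$. Thus $(T\cap S,h)\in R'\setminus M'$, and $X$ defeats $h$ locally. Conversely, an attack on $h$ in $R'\setminus M'$ has the form $(T\cap S,h)$ with $(T,h)\in R\setminus M$ and $T\setminus S\subseteq E$. If its tail lies in $X$, then $T\subseteq E$ and $E$ defeats $h$. This proves the first identity.

Next, $h\in\Gamma(E)$ means that $h\in C$ and that the tail $T$ of every attack on $h$ meets $E^\times$. For tails that meet $O$ this is automatic. For tails disjoint from $S$ it says, together with $h\in C$, that $h\in C'$. The remaining tails are exactly those that give the attacks $(T\cap S,h)$ of $R'$. Such a tail misses $E^\times\cap V_S=O\cap V_S$, so it meets $E^\times$ iff $T\cap S$ does. Since $T\cap S\subseteq A'$, the first identity shows that this holds iff $X$ locally defeats a member of $T\cap S$. Hence $h\in\Gamma(E)$ iff $h\in\Gamma'(X)$.
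\end{proof}

\subsection{Stable, Admissible and Complete Semantics}

For $\sigma\in\{\stb,\adm,\com\}$ and $W\subseteq A$, say that $E$ is \emph{$\sigma$ on $W$} if the relations defining $\sigma$ in Definition~\ref{def:sem} hold after both sides are intersected with $W$.

\begin{proposition}\label{prop:three}
Let $\sigma\in\{\stb,\adm,\com\}$. If $E$ is $\sigma$ on $V_S$, then
\begin{equation}\label{eq:step}
E\text{ is }\sigma\text{ on }S\iff E\cap S\in\sigma(\F[S,E]).
\end{equation}
Consequently, $\sigma$ decomposes.
\end{proposition}
\begin{proof}
The hypothesis gives $E\cap V_S\subseteq N(E)$. Either side of \eqref{eq:step} gives $E\cap S\subseteq A'$, the left one because $N(E)$ misses $O$. By Lemma~\ref{lem:main}, the two sides then assert the same relations between the same sets.

If $E\in\sigma(\F)$, then $E$ is $\sigma$ on every set, and \eqref{eq:step} gives the right side of \eqref{eq:dec}. Conversely, if that side holds, then \eqref{eq:step} shows by induction along the order that $E$ is $\sigma$ on every SCC, and hence on $A$.
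\end{proof}

For stable semantics the two parameters can be dropped.

\begin{proposition}\label{prop:stb}
For $\F=(SF,A,\emptyset)$ and $\sigma=\stb$, equivalence \eqref{eq:dec} also holds with $(A',R')$ in place of $\F[S,E]$.
\end{proposition}
\begin{proof}
Let $E$ be stable on $V_S$. Then $V_S\setminus O=V_S\setminus E^\times\subseteq E$. So every attack $(T,h)$ that contributes to $R'$ has $T\setminus S\subseteq E$, and $M'=\emptyset$. Stability does not involve $C'$. Hence \eqref{eq:step} holds with $(A',R')$ in place of $\F[S,E]$, and the second paragraph of the previous proof applies unchanged.
\end{proof}

\subsection{Grounded and Preferred Semantics}

The remaining two semantics need no further look at the local attacks.

\begin{lemma}\label{lem:first}
Let $\sigma\in\{\adm,\com\}$ and let $E\subsetneq H$ both lie in $\sigma(\F)$. Then for some SCC $S$ we have $\F[S,E]=\F[S,H]$, and $E\cap S\subsetneq H\cap S$ are both $\sigma$-extensions of this triple.
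\end{lemma}
\begin{proof}
Take the first SCC on which $E$ and $H$ differ, and apply Observation~\ref{obs:past}(b) and Proposition~\ref{prop:three}.
\end{proof}

The grounded part of the next proof is a variant of the least-fixed-point argument of \citet[Proposition~3.7 in the arXiv version]{VennekensGD06}.

\begin{proposition}\label{prop:two}
Grounded and preferred semantics decompose.
\end{proposition}
\begin{proof}
\emph{Grounded.} Exactly one set $H$ satisfies $H\cap S\in\grd(\F[S,H])$ for all $S$, because by Observation~\ref{obs:past}(b) these conditions determine its parts one after another. By Lemma~\ref{lem:grd} and Proposition~\ref{prop:three}, $H$ is complete and contains the grounded extension $G$, which is complete as well. If $G\neq H$, Lemma~\ref{lem:first} gives a locally complete set strictly inside some $H\cap S$, contradicting Lemma~\ref{lem:grd}. So $H=G$.

\emph{Preferred.} Suppose every $E\cap S$ is locally preferred. Then $E$ is admissible by Proposition~\ref{prop:three}, and it is maximal by Lemma~\ref{lem:first}.

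Conversely, let $E$ be preferred. Every $E\cap S$ is locally admissible by Proposition~\ref{prop:three}. Let $E\cap S\subseteq Y\in\adm(\F[S,E])$ and put $H=E\cup Y$. By Observation~\ref{obs:past}(b), $H$ is admissible on $V_S$ and $\F[S,H]=\F[S,E]$. Since $H\cap S=Y$, equivalence \eqref{eq:step} gives
\[
Y\subseteq N(H)\cap\Gamma(H).
\]
In particular $Y\subseteq N(H)\subseteq N(E)$, and so $H\subseteq N(E)$. Now \eqref{eq:basic} and the monotonicity of $\Gamma$ give
\[
E\subseteq\Gamma(E)\subseteq N(H)\cap\Gamma(H).
\]
Thus $H$ is admissible. By maximality $H=E$, that is, $Y=E\cap S$.
\end{proof}

As \eqref{eq:dec} holds for all triples, it can be iterated.

\begin{theorem}\label{thm:main}
On finite SETAFs, each $\sigma\in\{\stb,\adm,\com,\grd,\pref\}$ is SCC-recursive in the sense of Definition~\ref{def:rec}. With $\sigma$ itself as base function, $\GF(\F)=\sigma(\F)$ for every triple $\F$. Stable semantics also satisfies the parameter-free scheme.
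\end{theorem}
\begin{proof}
We use induction on $|A|$. If $A=\emptyset$, both sides are $\{\emptyset\}$. If there is exactly one SCC, they agree by the choice of $\BF$. Otherwise every local triple has fewer arguments, so $\GF(\F[S,E])=\sigma(\F[S,E])$ for all $S$ and $E$. Propositions~\ref{prop:three} and~\ref{prop:two} then give $\GF(\F)=\sigma(\F)$. The same induction with Proposition~\ref{prop:stb} proves the last claim.
\end{proof}

\section{Connection to the Original Definitions}\label{sec:original}

Proposition~\ref{prop:stb} and the last claim of Theorem~\ref{thm:main} are Proposition~6.10 and Theorem~6.11 of the original, as printed. For the other four semantics we have departed from the printed definitions in two places.

\subsection{Inheriting Mitigated Attacks}

In Definition~6.16 of the original, the clause for several SCCs does not use $M$: the local data are computed as if $M$ were empty. With that clause, Theorems~6.20 and~6.22 of the original fail for every choice of base function.

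\begin{example}\label{ex:forget}
Let $\sigma\in\{\adm,\com,\grd,\pref\}$, and suppose that the printed recursion computes $\sigma$ on all SETAFs. Take $SF$ from Example~\ref{ex:running} and $E=\{v,a,c\}$. At $\{u\}$ and $\{v\}$, the conditions on $E$ are the same as those on $\{v,a\}\in\sigma(SF)$, so they hold.

At $\{a,b,c,d\}$, the recursion is called on the chain $SF'$ with attacks $(a,b)$ and $(b,c)$, and all three arguments are candidates. The chain has three SCCs, so its mitigated attacks are ignored and the call returns $\GF(SF',\{a,b,c\},\emptyset)=\sigma(SF')$. This contains $\{a,c\}$, so the recursion accepts $E$. But $E$ is not admissible, since it does not defend $c$ against $b$.
\end{example}

The one-step results of the original, Propositions~6.19 and~6.21, are not affected by this example. They are the case $M=\emptyset$ of \eqref{eq:dec}, up to the following point.

\subsection{The Definition of Mitigated Attacks}\label{sec:mitigated}

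Let $M=\emptyset$. By the formula in Definition~6.13 of the original, a local attack $(T',h)$ is unmitigated if some $(T,h)\in R$ has $T\supseteq T'$ and $T\setminus T'\subseteq E$. The text after that definition places $T\setminus T'$ in ancestor SCCs. This amounts to $T\cap S=T'$ and gives our $M'$. The formula alone gives a set $\widetilde M\subseteq M'$, which may depend on $E\cap S$. For grounded semantics the difference matters.

\begin{example}
Add the attack $(\{a,c\},b)$ to Example~\ref{ex:running}. The grounded extension is still $\{v,a\}$. For $E=\{v,a,c\}$ and $S=\{a,b,c,d\}$ we have $\widetilde M=\emptyset$, because $\{a,c\}\setminus\{a\}\subseteq E$ makes $(a,b)$ unmitigated. The local grounded extension is then $\{a,c\}=E\cap S$. The conditions at $\{u\}$ and $\{v\}$ hold too, so \eqref{eq:dec} fails for $\grd$ if $\widetilde M$ is used.
\end{example}

For the other three semantics both readings are correct.

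\begin{proposition}
For $M=\emptyset$ and $\sigma\in\{\adm,\com,\pref\}$, equivalence \eqref{eq:dec} also holds with $\widetilde M$ in place of $M'$.
\end{proposition}
\begin{proof}
We first show that the two local conditions at $S$ agree whenever $E$ is admissible on $V_S$. Both fail unless $E\cap S\subseteq A'$. Otherwise they depend on the mitigated attacks only through what the sets $Y$ with $E\cap S\subseteq Y\subseteq A'$ defeat. If such a $Y$ defeats $h$ under $\widetilde M$, then $E\cup Y$ defeats $h$ in $\F$. By Observation~\ref{obs:past}(b) and Lemma~\ref{lem:main}, applied to $E\cup Y$, the set $Y$ then defeats $h$ under $M'$. The converse follows from $\widetilde M\subseteq M'$.

It remains to see that each side of the modified equivalence makes $E$ admissible. For the left side this is clear. The right side makes every $E\cap S$ locally admissible under $\widetilde M$. By the previous paragraph and \eqref{eq:step}, induction along the order shows that $E$ is admissible on every SCC.
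\end{proof}

\section{Conclusion}

On finite SETAFs, and with mitigation as in Definition~\ref{def:local}, SCC-recursiveness of the five classical semantics rests on the two identities of Lemma~\ref{lem:main}. Stable, admissible and complete semantics decompose because they are defined by inclusions between $E$, $N(E)$ and $\Gamma(E)$. Grounded and preferred semantics follow by short order arguments. Allowing an arbitrary set $M$ adds no case to the proof, and it is what permits the decomposition to be iterated. Since nested calls are where the printed scheme fails, inheritance of mitigation should also be kept in mind when the scheme is used to define new semantics for SETAFs.

\end{document}
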